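# With Complete Exact Data, One Extra Dimension Removes All Spurious Minima of Stress Only for Squared Distances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yan and Zhao recently proved that the squared-distance stress of complete, exact distances from $\Re^\ell$ has no spurious local minimum in $\Re^{\ell+1}$. We show that this fails for Kruskal's plain-distance stress, for every $\ell$. An explicit example has 15 objects on a line and integer coordinates. More generally, among the stresses defined by a smooth transformation of the distances with positive derivative, only the squared-distance stress has the one-extra-dimension property. For every other one, spurious minima with stress of order $n^2$ occur on open sets of $n$-point configurations, and almost surely for large samples from a suitable density. For powers of the distance above two they still occur in dimension $2\ell-1$ when $\ell\ge2$. In the plain-distance case they capture SMACOF, and SQREDM with a large penalty and wide boxes, from open sets of starting points. On the positive side, we prove that two extra dimensions suffice for every weighted squared-distance stress whose reciprocal weights are of strictly negative type. This class contains a regularized quadratic approximation of Kruskal's stress. Whether two extra dimensions suffice for Kruskal's stress itself is left open.**

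***Index Terms*—Raw stress, S-stress, multidimensional scaling, Euclidean distance matrix, spurious local minimum, dimension relaxation, majorization.**

## I. Introduction

Least-squares multidimensional scaling places $n$ objects at points $\mathbf x_1,\dots,\mathbf x_n\in\Re^r$ so that their distances match given dissimilarities $\delta_{ij}$. With complete data and unit weights, the usual criteria have the form

$$\sigma_\varphi(X):=\sum_{i<j}\big(\varphi(\|\mathbf x_i-\mathbf x_j\|)-\varphi(\delta_{ij})\big)^2. \tag{1}$$

The choice $\varphi(t)=t$ is Kruskal's raw stress [1], and $\varphi(t)=t^2$ is the S-stress [2]. General transformations are studied in [3]. We call $\varphi$ *admissible* if it is continuous on $[0,\infty)$ and twice continuously differentiable with $\varphi'>0$ on $(0,\infty)$. We call it *quadratic* if $\varphi(t)=at^2+b$.

The difference between plain and squared distances is the starting point of Zhou, Xiu and Qi [4]. They write the raw stress as a convex function of the Euclidean distance matrix (EDM), so that all the nonconvexity lies in the constraint that the embedding dimension be at most $r$. The S-stress has the same structure. One may therefore expect that loosening this constraint helps the two criteria equally.

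The question can be made precise for *exact data from* $\Re^\ell$, meaning $\delta_{ij}=\|\mathbf y_i-\mathbf y_j\|$ with $\mathbf y_i\in\Re^\ell$. For $r\ge\ell$ the minimum of (1) is zero, and we call a local minimizer *spurious* if its stress is positive. For the S-stress there is none once $r\ge\ell+1$ [5]. This paper determines all admissible $\varphi$ for which $r=\ell+1$ suffices.

### A. Literature Review

The known results differ considerably between the two kinds of distances.

**(a) Plain distances.** The standard solver is the majorization method SMACOF [6]. The method SQREDM [4] applies majorization to a penalized EDM model with box constraints. Local minima are familiar for $r=1$, where the problem amounts to ordering the objects [7]. Trosset and Mathar [8] exhibited a spurious minimizer for exact data in the true dimension. At the other extreme, the problem is convex in the EDM for $r\ge n-1$, which underlies full-dimensional scaling [9]. We know of no earlier spurious minimizer of the unit-weight raw stress for complete exact data with $r>\ell$.

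**(b) Squared distances.** Spurious minimizers with $r=\ell$ were found by Song et al. [10] and by Criscitiello, McRae, Rebjock and Boumal [11]. The latter authors proved that they disappear for $r\gtrsim\ell+\sqrt{\ell n}$ and conjectured that $r=\ell+1$ suffices. Criscitiello [12] reached $r\ge2(\ell+1)$. Yan and Zhao then proved the conjecture [5, Thm. 2.1]: *for complete exact data from $\Re^\ell$, unit weights and $r>\ell$, every second-order stationary point of the S-stress has value zero.*

### B. Our Approach and Main Contributions

Many coincident objects act as a heavy anchor. With one extra dimension, such anchors can confine each remaining object to a circle. Three of these objects can then wind once around the anchors, like the twisted states of coupled oscillators [13]. For squared distances the evenly spaced winding state is exactly on the border of stability. Any other transformation can be used to make a winding state stable. The main contributions are as follows.

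(i) For every $\ell\ge1$ we give $8\ell+7$ integer points in $\Re^\ell$ whose raw stress has a spurious minimizer in $\Re^{\ell+1}$ (Prop. 3.1). It can be checked by hand.

(ii) An admissible $\varphi$ has no spurious minimizer in $\Re^{\ell+1}$ for all complete exact data from $\Re^\ell$ if and only if it is quadratic (Cor. 3.4). The "if" part is [5]. The failure occurs on open sets of data and for large random samples from a suitable density. For $\varphi(t)=t^p$ with $p>2$, it occurs for all $\ell<r<2\ell$ (Thm. 3.3).

(iii) For the raw stress, these minima capture SMACOF from an open set of starting points. They also capture SQREDM when the penalty is large and the box is wide enough (Cor. 3.5).

(iv) Every weighted S-stress whose reciprocal weights are of strictly negative type has no spurious second-order point for $r\ge\ell+2$ (Thm. 4.1). This includes the weights $1/(\delta_{ij}^2+\tau)$, $\tau>0$, which approximate the raw stress near an exact fit.

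The result falls short of the exact threshold for the raw stress. We prove that at least two extra dimensions are needed, but not that two are enough.

### C. Organization of the Paper

Sect. II gives two lemmas that carry a local minimum from one problem to another. Sect. III contains the constructions and their consequences for majorization. Sect. IV proves the positive result, and Sect. V concludes.

## II. Traps and Their Persistence

This section shows that a local minimum surrounded by a barrier survives two operations: replacing constraints by penalties, and replacing weighted points by clouds of unweighted ones.

For a configuration $X$, let $D(X):=(\|\mathbf x_i-\mathbf x_j\|^2)$. Let $\mathcal E^n_r$ be the closed set of all such matrices for $n$ points in $\Re^r$. We also regard a stress as a continuous function on $\mathcal E^n_r$. If $D(X)$ is a local minimizer on $\mathcal E^n_r$, then $X$ is a local minimizer in coordinates.

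Conversely, suppose $D^k\to D(X)$ in $\mathcal E_r^n$. Centred realizations of the $D^k$ are bounded. After passing to a subsequence and applying an isometry, they converge to $X$. Hence, if $X$ is a strict local minimizer up to congruence, then $D(X)$ is a strict local minimizer on $\mathcal E^n_r$.

*Definition 2.1:* Let $\mathcal C$ be a closed subset of a Euclidean space and let $F:\mathcal C\to[0,\infty)$ be continuous. A *trap* of $F$ is a nonempty, bounded, relatively open set $\mathcal U\subset\mathcal C$ such that the minimum of $F$ over $\mathrm{cl}\,\mathcal U$ is positive and is attained only in $\mathcal U$. This minimum is the *level* of the trap.

Every trap contains a local minimizer of positive value. Every strict local minimizer of positive value lies in a trap.

*Lemma 2.2:* Let $F,P:\mathcal C\to[0,\infty)$ be continuous and put $\mathcal C_0:=\{P=0\}$. Suppose the restriction of $F$ to $\mathcal C_0$ has a trap of level $\mu$. Then there is $\rho_0>0$ with the following property. If $H$ is continuous, vanishes on $\mathcal C_0$ and satisfies $H\ge\rho_0P$, then $F+H$ has a trap in $\mathcal C$ of level at least $\mu/2$.

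*Proof:* Let $\mathcal U_0$ be the given trap and $K$ its compact set of minimizers. Choose $\epsilon>0$ so small that the closed $\epsilon$-neighbourhood of $K$ in $\mathcal C$ meets $\mathcal C_0$ only inside $\mathcal U_0$, and that $F\ge\mu/2$ on it. Put

$$\mathcal U:=\{z\in\mathcal C:\mathrm{dist}(z,K)<\epsilon\},\qquad \mathcal S:=\{z\in\mathcal C:\mathrm{dist}(z,K)=\epsilon\}.$$

We have $F>\mu$ on $\mathcal S\cap\mathcal C_0$. So $P\ge c$ on the compact set $\mathcal S\cap\{F\le\mu\}$ for some $c>0$. Take $\rho_0>\mu/c$. Then $F+H>\mu$ on $\mathcal S$, whereas $F+H=\mu$ on $K$. Thus $\mathcal U$ is a trap. ■

Write $\lambda(d,\delta):=(\varphi(d)-\varphi(\delta))^2$. For *sites* $\bar{\mathbf y}_1,\dots,\bar{\mathbf y}_N\in\Re^\ell$ with distances $\bar\delta_{ab}$ and *masses* $m_a>0$, define

$$\sigma^m(X):=\sum_{a<b}m_am_b\,\lambda(\|\mathbf x_a-\mathbf x_b\|,\bar\delta_{ab}). \tag{2}$$

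*Lemma 2.3:* Let $\varphi$ be admissible and $\sum_am_a=1$. Suppose $\sigma^m$ has a trap $\mathcal U\subset\mathcal E_r^N$ of level $\mu$. Then there is $\eta>0$ with the following property. Let $\mathbf y_1,\dots,\mathbf y_n\in\Re^\ell$, and suppose the indices are partitioned into classes $I_1,\dots,I_N$ with

$$\big||I_a|/n-m_a\big|\le\eta,\qquad\|\mathbf y_i-\bar{\mathbf y}_a\|\le\eta\quad(i\in I_a). \tag{3}$$

Then the stress (1) of these points has a trap in $\mathcal E^n_r$ of level at least $\mu n^2/2$.

*Proof:* Take $\eta<\min_a m_a$, so that no class is empty. A *transversal* is a choice of one index from each class. Let $\mathcal V$ be the set of $D\in\mathcal E_r^n$ all of whose transversal submatrices lie in $\mathcal U$. Define $\mathcal V'$ in the same way with $\mathrm{cl}\,\mathcal U$.

The set $\mathcal V$ is relatively open, and $\mathcal V'$ is closed and contains $\mathcal V$. By the triangle inequality, the entries of matrices in $\mathcal V'$ are bounded independently of $n$. It suffices to show that, for small $\eta$, every minimizer of $\sigma_\varphi$ over $\mathcal V'$ lies in $\mathcal V$ and has value at least $\mu n^2/2$.

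Suppose not. Take a sequence of instances with $\eta\to0$, and offending minimizers $X$ translated into a fixed bounded set. By uniform continuity of $\lambda$ on bounded sets,

$$\sigma_\varphi/n^2=A+B+o(1)\quad\text{uniformly on }\mathcal V'.$$

Here $A$ is the average of $\sigma^m$ over all transversals, and

$$B:=\sum_a\frac{m_a^2}{2|I_a|^2}\sum_{i,j\in I_a}\lambda(\|\mathbf x_i-\mathbf x_j\|,0).$$

We have $A\ge\mu$ and $B\ge0$ on $\mathcal V'$. Both are equalities if each class is collapsed to the corresponding point of a minimizer of $\sigma^m$ in $\mathcal U$. Hence $A\to\mu$ and $B\to0$ along our sequence. In particular $\sigma_\varphi(X)/n^2\to\mu$.

Since $\lambda(d,0)>0$ for $d>0$, there are indices $i_a\in I_a$ with

$$\frac1{|I_a|}\sum_{j\in I_a}\|\mathbf x_j-\mathbf x_{i_a}\|\to0 .$$

Pass to a subsequence with $\mathbf x_{i_a}\to\bar{\mathbf x}_a$ for all $a$. Then $D(\bar X)\in\mathrm{cl}\,\mathcal U$ and $\sigma^m(\bar X)=\lim A=\mu$. Therefore $D(\bar X)\in\mathcal U$.

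We next show that all points of class $a$ tend uniformly to $\bar{\mathbf x}_a$. Otherwise, along a subsequence, there are $i\in I_a$ with $\mathbf x_i\to\mathbf x'\ne\bar{\mathbf x}_a$. Moving object $i$ to $\mathbf x_{i_a}$ creates no new transversal submatrix. So the move stays in $\mathcal V'$ and cannot lower the stress. Dividing this comparison by $n$ and taking limits gives

$$\sum_{b\ne a}m_b\lambda(\|\mathbf x'-\bar{\mathbf x}_b\|,\bar\delta_{ab})+m_a\lambda(\|\mathbf x'-\bar{\mathbf x}_a\|,0)\le\sum_{b\ne a}m_b\lambda(\|\bar{\mathbf x}_a-\bar{\mathbf x}_b\|,\bar\delta_{ab}).$$

The configuration obtained from $\bar X$ by replacing $\bar{\mathbf x}_a$ with $\mathbf x'$ is a limit of transversals, so its value of $\sigma^m$ is at least $\mu$. Thus the sum on the left is at least the sum on the right. This forces $\mathbf x'=\bar{\mathbf x}_a$, a contradiction.

All transversal submatrices therefore converge uniformly to $D(\bar X)\in\mathcal U$. Eventually $D(X)\in\mathcal V$ and $\sigma_\varphi(X)\ge\mu n^2/2$, contrary to the choice of the sequence. ■

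## III. Spurious Minima in Extra Dimensions: Theory and Algorithms

This section has four parts. The first treats Kruskal's stress explicitly. The second builds a stable winding state for any nonquadratic transformation. The third proves the main theorem, and the last applies it to majorization methods. We write $\mathbf x_{ij}:=\mathbf x_i-\mathbf x_j$, and likewise for other vectors.

### A. An Explicit Example for the Raw Stress

Write $\Re^\ell=\Re\times\Re^{\ell-1}$ and $\Re^{\ell+1}=\Re^2\times\Re^{\ell-1}$. Let $\mathbf e_1,\dots,\mathbf e_{\ell-1}$ be the unit vectors of the common second factor. Consider the following $8\ell+7$ objects.

| Objects | True position $\mathbf y_i$ | Position $\mathbf x_i$ in $X^*$ |
|---|---|---|
| object 1 | $(5,\mathbf 0)$ | $(-3,4,\mathbf 0)$ |
| object 2 | $(-4,\mathbf 0)$ | $(0,4,\mathbf 0)$ |
| object 3 | $(5,\mathbf 0)$ | $(3,4,\mathbf 0)$ |
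| 12 objects | origin | origin |
| 4 objects for each $k$ and each sign | $\pm10\mathbf e_k$ | $\pm10\mathbf e_k$ |

*Proposition 3.1:* For $\varphi(t)=t$, the configuration $X^*$ has stress $108$ and is a strict local minimizer in $\Re^{\ell+1}$ up to congruence.

*Proof:* All distances are exact except for the pairs $12$, $23$ and $13$. These have lengths $3,3,6$ and dissimilarities $9,9,0$, so their residuals are $-6,-6,6$. The stress is smooth near $X^*$, because coincident objects have $\delta_{ij}=0$. The three inexact pairs are parallel to the first axis, and their gradient contributions cancel at each of the objects $1,2,3$. So $X^*$ is stationary.

Let $Q(V)$ be the coefficient of $t^2$ in $\sigma_\varphi(X^*+tV)$. A pair of length $d>0$ and unit direction $\mathbf u$ contributes

$$\langle\mathbf u,\mathbf v_{ij}\rangle^2+(1-\delta_{ij}/d)\big(\|\mathbf v_{ij}\|^2-\langle\mathbf u,\mathbf v_{ij}\rangle^2\big).$$

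A coincident pair contributes $\|\mathbf v_{ij}\|^2$. Let $E(V)$ be the sum of the first terms $\langle\mathbf u,\mathbf v_{ij}\rangle^2$ and of the contributions of coincident pairs. The three nonzero factors $1-\delta_{ij}/d$ are $-2,-2,1$. The parallelogram law gives

$$Q(V)=E(V)-\|\Pi(\mathbf v_1-2\mathbf v_2+\mathbf v_3)\|^2, \tag{4}$$

where $\Pi$ deletes the first coordinate. We bound the remaining coordinates by disjoint parts of $E$.

Translate $V$ so that its mean over the 12 objects at the origin is zero. For $i\le3$, let $p_i,q_i$ be the first two coordinates of $\mathbf v_i$, and put $\epsilon_i:=\langle\mathbf x_i,\mathbf v_i\rangle/\|\mathbf x_i\|$. By convexity, the pairs among the first 15 objects contribute to $E$ at least

$$E_0:=\tfrac32(p_1-p_3)^2+12(\epsilon_1^2+\epsilon_2^2+\epsilon_3^2).$$

Since $5\epsilon_1=-3p_1+4q_1$, $\epsilon_2=q_2$ and $5\epsilon_3=3p_3+4q_3$, we have

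$$q_1-2q_2+q_3=\tfrac34(p_1-p_3)+\tfrac54\epsilon_1-2\epsilon_2+\tfrac54\epsilon_3 .$$

The Cauchy–Schwarz inequality yields

$$(q_1-2q_2+q_3)^2\le\Big(\frac38+\frac{57}{96}\Big)E_0=\frac{31}{32}E_0. \tag{5}$$

Now fix $k$. Put $w_i:=\langle\mathbf e_k,\mathbf v_i\rangle$, and let $\mathbf v^\pm$ be the mean displacement of the four objects at $\pm10\mathbf e_k$. For $i\le3$,

$$\langle\mathbf x_i+10\mathbf e_k,\mathbf v_i-\mathbf v^-\rangle-\langle\mathbf x_i-10\mathbf e_k,\mathbf v_i-\mathbf v^+\rangle=20\big(w_i-\alpha(\mathbf x_i)\big),$$

where $\alpha$ is an affine function independent of $i$. The pairs joining $1,2,3$ to these eight objects have squared length at most $125$. They therefore contribute to $E$ at least

$$E_k:=\frac{4\cdot20^2}{2\cdot125}\sum_{i\le3}\big(w_i-\alpha(\mathbf x_i)\big)^2=\frac{32}5\sum_{i\le3}\big(w_i-\alpha(\mathbf x_i)\big)^2 .$$

Since $\mathbf x_1-2\mathbf x_2+\mathbf x_3=0$, the same combination of the values $\alpha(\mathbf x_i)$ vanishes. Hence

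$$(w_1-2w_2+w_3)^2\le6\sum_{i\le3}\big(w_i-\alpha(\mathbf x_i)\big)^2=\frac{30}{32}E_k. \tag{6}$$

From (4)–(6) we get $Q\ge E/32$. If $E(V)=0$, the objects at the origin do not move, and $\langle\mathbf x_i,\mathbf v_j\rangle+\langle\mathbf x_j,\mathbf v_i\rangle=0$ for all $i,j$. The $\mathbf x_i$ span $\Re^{\ell+1}$, so $\mathbf v_i=\Omega\mathbf x_i$ for a skew-symmetric $\Omega$. Thus the Hessian is positive definite transversally to the rigid motions, which proves the claim. ■

The decomposition (4) is that of prestress stability [14]. The first three objects lie on a line in the wrong order, and pairs with zero residual prevent them from passing one another.

### B. Three Points on Circles

Given nonzero reals $t_1,t_2,t_3$, let $\mathcal G_0$ be the set of Gram matrices of vectors $\mathbf a_1,\mathbf a_2,\mathbf a_3\in\Re^2$ with $\|\mathbf a_i\|=|t_i|$. Given masses $m_i>0$, define on $\mathcal G_0$

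$$F_0:=\sum_{i<j}m_im_j\,\lambda(\|\mathbf a_{ij}\|,|t_i-t_j|).$$

*Lemma 3.2:* Let $\varphi$ be admissible and not quadratic. Then the $t_i$ and $m_i$ can be chosen so that $F_0$ has a strict local minimizer $G^*\in\mathcal G_0$ of rank two and of positive value.

*Proof:* Put $\Phi(s):=\varphi(\sqrt s)$. By hypothesis, $\Phi'>0$ and $\Phi''\not\equiv0$ on $(0,\infty)$. Write $\mathbf a_i=t_i(\cos\theta_i,\sin\theta_i)$ and set

$$\theta_{12}:=\theta_2-\theta_1,\qquad\theta_{23}:=\theta_3-\theta_2,\qquad\theta_{13}:=2\pi-\theta_{12}-\theta_{23}.$$

Then $F_0=\sum_{i<j}m_im_j\psi_{ij}(\theta_{ij})$, where $\psi_{ij}:=g_{ij}^2$ and

$$g_{ij}(\theta):=\Phi\big(\Delta+b(1-\cos\theta)\big)-\Phi(\Delta),\qquad\Delta:=(t_i-t_j)^2,\quad b:=2t_it_j.$$

On $(0,\pi)$, both $g_{ij}$ and $g_{ij}'$ have the sign of $b$. So $\psi_{ij}'>0$ there.

Fix $t_i\ne0$ and $\theta\in(0,\pi)$, and let $t_j\to0$. Put $u:=1-\cos\theta$ and $\beta:=\Phi''(t_i^2)/\Phi'(t_i^2)$. Taylor's formula gives

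$$\frac{g_{ij}'}{g_{ij}}=\frac{\sin\theta}{u}\Big(1+\frac{bu}2\big(\beta+o(1)\big)\Big),\qquad\frac{g_{ij}''}{g_{ij}'}=\cot\theta+b\sin\theta\,\big(\beta+o(1)\big).$$

Adding these and using $\sin\theta/u=(1+\cos\theta)/\sin\theta$, we obtain

$$\frac{\psi_{ij}''(\theta)}{\psi_{ij}'(\theta)}=\frac{1+2\cos\theta}{\sin\theta}+3t_it_j\sin\theta\,\big(\beta+o(1)\big). \tag{7}$$

The first term on the right vanishes at $\theta=2\pi/3$ and is positive for smaller angles.

We choose the parameters in the following order.

1. Take $t_1>0$ with $\Phi''(t_1^2)\ne0$.
2. Take $t_2$ small, with the sign of $\Phi''(t_1^2)$. By (7), $\psi_{12}''(2\pi/3)>0$.
3. Take $\zeta\in(0,\pi/6)$ so small that $\psi_{12}''>0$ at $\theta_{12}^*:=2\pi/3+2\zeta$. Put $\theta_{13}^*=\theta_{23}^*:=2\pi/3-\zeta$.
4. Take $t_3\ne0$ so small that $\psi_{13}''(\theta_{13}^*)>0$ and $\psi_{23}''(\theta_{23}^*)>0$. This is possible by (7).
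5. Take masses with $m_im_j\psi_{ij}'(\theta_{ij}^*)=1$ for all three pairs. This is a nonsingular linear system for the $\log m_i$.

The three summands of $F_0$ now have equal first derivatives and positive second derivatives at $\theta^*$. So $\theta^*$ is a strict local minimizer on the plane $\theta_{12}+\theta_{23}+\theta_{13}=2\pi$. All three angles lie in $(0,\pi)$, so the value is positive and the Gram matrix $G^*$ has rank two. By compactness, every matrix of $\mathcal G_0$ near $G^*$ is realized, after an orthogonal map of the plane, by angles near $\theta^*$. Hence $G^*$ is a strict local minimizer on $\mathcal G_0$. ■

### C. The Main Theorem

*Theorem 3.3:* Let $\varphi$ be admissible and $\ell\ge1$. Assume one of the following.

(a) $\varphi$ is not quadratic and $r=\ell+1$.

(b) $\varphi'(t)/t\to\infty$ as $t\to\infty$, and $\ell<r<2\ell$.

Then there are $c>0$, an integer $n_0$ and a smooth compactly supported probability density on $\Re^\ell$ with the following properties.

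(i) For every $n\ge n_0$, there is a nonempty open set of configurations $(\mathbf y_1,\dots,\mathbf y_n)$ in $\Re^\ell$ whose stress (1) has a trap in $\mathcal E_r^n$ of level at least $cn^2$.

(ii) If $\mathbf y_1,\mathbf y_2,\dots$ are drawn independently from the density, then almost surely the first $n$ points have such a trap for all large $n$.

In both cases $\sigma_\varphi$ has a spurious local minimizer in $\Re^r$ with stress at least $cn^2$.

*Proof:* Under either assumption $\varphi$ is not quadratic. Take $t_i$, $m_i$ and $G^*$ from Lemma 3.2. Put $q:=r-\ell$ and $s:=\ell-q$, so that

$$\Re^\ell=\Re^s\times\Re^q,\qquad\Re^r=\Re^s\times\Re^{2q}.$$

Choose $\mathbf b_1,\dots,\mathbf b_q\in\Re^s$ at mutual distances at least $\Lambda$. If $q=1$ there is no condition. If $q\ge2$ we are in case (b) and $s\ge1$, so any $\Lambda$ is possible.

We use two kinds of sites. There are $s+1$ *heavy* sites of mass $M$, placed at the origin and at the unit vectors of $\Re^s\times\{0\}$. There are also $q$ blocks of three *light* sites. Site $i$ of block $k$ has mass $m_i$ and position $(\mathbf b_k,t_i\mathbf e_k)$, where $\mathbf e_k$ is the $k$th unit vector of $\Re^q$. The number of sites is $N=s+1+3q$.

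*Step 1: exact distances to the heavy sites.* Let $\mathcal C_0\subset\mathcal E^N_r$ be the set on which every pair containing a heavy site has its true length. In such a configuration, an isometry puts the heavy sites at the origin and the unit vectors of $\Re^s\times\{0\}$. The light sites are then at

$$(\mathbf b_k,\mathbf a_{k,i}),\qquad\mathbf a_{k,i}\in\Re^{2q},\quad\|\mathbf a_{k,i}\|=|t_i|.$$

So $\mathcal C_0$ is homeomorphic to the compact set $\mathcal G$ of Gram matrices of such vectors. This set does not depend on $\Lambda$.

On $\mathcal G$ the stress (2) equals $F+H$. Here $F$ collects the pairs within blocks and does not depend on $\Lambda$, while $H$ collects the pairs between blocks. Put

$$P:=\sum_{k<k'}\sum_{i,j}m_im_j\langle\mathbf a_{k,i},\mathbf a_{k',j}\rangle^2 .$$

For a pair between blocks, the actual and the true squared distance are both at least $\Lambda^2$, and they differ by $2\langle\mathbf a_{k,i},\mathbf a_{k',j}\rangle$. Hence $H=0$ where $P=0$, and the mean value theorem gives

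$$H\ge\Big(\inf_{t\ge\Lambda}\frac{\varphi'(t)}t\Big)^2P. \tag{8}$$

Place the $q$ blocks in mutually orthogonal planes of $\Re^{2q}$, each with Gram matrix $G^*$. Consider a nearby point of $\mathcal G$ with $P=0$. Its blocks span mutually orthogonal subspaces of $\Re^{2q}$, each of dimension at least two. So each block is planar, and its Gram matrix lies in $\mathcal G_0$. By Lemma 3.2, the chosen point is a strict local minimizer of $F$ on $\{P=0\}$, with positive value.

If $q=1$, then $P=H=0$ and we already have a trap on $\mathcal G$. If $q\ge2$, then (b), (8) and Lemma 2.2 give a trap of $F+H$ on $\mathcal G$ for large $\Lambda$. Fix such a $\Lambda$.

*Step 2: finite masses.* On $\mathcal E^N_r$, let $F_1$ be the part of (2) that comes from pairs of light sites. Let $P_1$ be the unweighted sum of the losses $\lambda$ over all other pairs. Then $\{P_1=0\}=\mathcal C_0$, and $F_1$ has a trap there by Step 1. The difference $\sigma^m-F_1$ vanishes on $\mathcal C_0$ and is at least $M\min\{M,m_1,m_2,m_3\}P_1$. By Lemma 2.2, $\sigma^m$ has a trap in $\mathcal E^N_r$ for large $M$. Fix $M$ and rescale the masses to have sum one.

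*Step 3: unit weights.* Let $\mu$ be the level of this trap, take $\eta$ from Lemma 2.3, and put $c:=\mu/2$. For all large $n$ there are class sizes satisfying (3). Letting each point range over the open $\eta$-ball about its site proves (i).

For (ii), choose site $a$ with probability $m_a$ and add an independent vector with a smooth density supported in the $\eta$-ball. By the strong law of large numbers, (3) holds almost surely for all large $n$. ■

*Corollary 3.4:* Fix $\ell\ge1$ and an admissible $\varphi$. The stress (1) has no spurious local minimizer in $\Re^{\ell+1}$ for every $n$ and all exact data from $\Re^\ell$ if and only if $\varphi$ is quadratic.

*Proof:* Necessity is Thm. 3.3(a). If $\varphi$ is quadratic, then (1) is a positive multiple of the S-stress, and [5, Thm. 2.1] applies. ■

### D. Consequences for Majorization Algorithms

Let $\varphi(t)=t$. SMACOF minimizes at each step a convex quadratic that majorizes $\sigma_\varphi$ and equals it at the current configuration [6].

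SQREDM [4] works on a box $\mathcal B=\{D:L\le D\le U\}$ of symmetric nonnegative matrices with zero diagonal. Its objective is $F_\rho=f+\rho g$. For unit weights, $f(D)=\sum_{i,j}(\sqrt{D_{ij}}-\delta_{ij})^2$. The penalty $g$ is continuous and nonnegative, and its zero set in $\mathcal B$ is $\mathcal B\cap\mathcal E^n_r$. Each step minimizes over $\mathcal B$ a convex function that majorizes $F_\rho$ and equals it at the current iterate [4, Eqs. (13), (18)].

*Corollary 3.5:* Let $\varphi(t)=t$ and $r=\ell+1$. Take data from Prop. 3.1 or Thm. 3.3, with a trap $\mathcal U$ of level $\mu$.

(i) From a nonempty open set of starting configurations, all SMACOF iterates have stress at least $\mu$.

(ii) Suppose $\mathcal B$ contains $\mathrm{cl}\,\mathcal U$ and the true matrix $(\delta_{ij}^2)$. For all large $\rho$, there is a nonempty relatively open set of starting points in $\mathcal B$ from which all SQREDM iterates satisfy $F_\rho\ge\mu$, although $\min_{\mathcal B}F_\rho=0$.

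*Proof:* For either method, consider the segment between two consecutive iterates. On it the objective is bounded by the convex majorizer, and hence by its value at the earlier iterate. So the iterates lie on a continuous path along which the objective never exceeds its initial value.

Such a path cannot leave a trap if it starts inside with a value below the minimum over the relative boundary. By Def. 2.1, these starting points form a nonempty open set. Applying this to the path $D(X)$ proves (i).

For (ii), $\mathcal U$ is a trap of $f$ on $\mathcal B\cap\mathcal E_r^n$ of level $2\mu$. By Lemma 2.2, $F_\rho$ has a trap in $\mathcal B$ of level at least $\mu$ for large $\rho$. The same argument applies. ■

Remarks:

(R1) Case (a) of Thm. 3.3 remains true if each term of (1) is multiplied by $w(\delta_{ij})$, where $w$ is continuous and positive on $[0,\infty)$. The masses in Lemma 3.2 absorb the three weights, and the other proofs are unchanged.

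(R2) Case (b) covers $\varphi(t)=t^p$ for every $p>2$. For these stresses, no number of extra dimensions independent of $\ell$ is enough.

## IV. Weighted Squared Distances and Two Extra Dimensions

Near an exact fit with $\delta>0$,

$$(d-\delta)^2=\frac{(d^2-\delta^2)^2}{4\delta^2}\Big(1+O\big(|d-\delta|/\delta\big)\Big).$$

So the raw stress behaves locally like an S-stress with the nonuniform weights $\delta_{ij}^{-2}$. This section shows that, after an arbitrarily small regularization, such weights cost at most one dimension more than unit weights.

A symmetric matrix $\kappa$ with zero diagonal is of *strictly negative type* if $\mathbf f^T\kappa\mathbf f<0$ for all nonzero $\mathbf f\perp\mathbf 1$. Equivalently, $\kappa_{ij}=\|\mathbf z_i-\mathbf z_j\|^2$ for affinely independent points $\mathbf z_i\in\Re^{n-1}$ [15]. For such a $\kappa$ and any masses $m_i>0$, define

$$S(X):=\sum_{i<j}W_{ij}\big(\|\mathbf x_{ij}\|^2-\delta_{ij}^2\big)^2,\qquad W_{ij}:=\frac{m_im_j}{\kappa_{ij}}. \tag{9}$$

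Let $J:=I-\frac1n\mathbf 1\mathbf 1^T$ be the centring matrix.

*Theorem 4.1:* Suppose $-J(\delta_{ij}^2)J$ has at most $\ell$ positive eigenvalues, as is the case for exact data from $\Re^\ell$. Let $r\ge\ell+2$. Then every second-order stationary point of (9) in $\Re^r$ minimizes $S$ over configurations of all dimensions, and its affine dimension is at most $\ell$. For exact data its value is zero.

*Proof:* Put $R_{ij}:=\|\mathbf x_{ij}\|^2-\delta_{ij}^2$. The first- and second-order conditions state that, for all displacements $V$,

$$\sum_{i<j}W_{ij}R_{ij}\langle\mathbf x_{ij},\mathbf v_{ij}\rangle=0, \tag{10}$$

$$Q(V):=\sum_{i<j}W_{ij}\big(R_{ij}\|\mathbf v_{ij}\|^2+2\langle\mathbf x_{ij},\mathbf v_{ij}\rangle^2\big)\ge0. \tag{11}$$

Splitting $-\frac12J(\delta_{ij}^2)J$ into its positive and negative parts gives

$$\delta_{ij}^2=\|\mathbf y_{ij}\|^2-\|\mathbf y'_{ij}\|^2,\qquad\mathbf y_i\in\Re^\ell,\quad\mathbf y_i'\in\Re^n.$$

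Translate $X$ so that $\sum_im_i\mathbf x_i=0$. The matrix $C:=\sum_im_i\mathbf y_i\mathbf x_i^T$ has a kernel of dimension at least $r-\ell\ge2$. Fix any two-dimensional subspace of this kernel, and let $\mathbf a_i$ be the orthogonal projection of $\mathbf x_i$ onto it. We show that all $\mathbf a_i$ vanish.

*Step 1: rotating each point at its own speed.* Let $\Omega$ be the rotation through a right angle in the chosen plane, extended by zero on its orthogonal complement. Put

$$c_{ij}:=\langle\mathbf a_i,\mathbf a_j\rangle,\qquad s_{ij}:=\langle\mathbf a_i,\Omega\mathbf a_j\rangle .$$

For $\mathbf f\in\Re^n$, define $V_{\mathbf f}$ by $\mathbf v_i:=f_i\Omega\mathbf a_i$. Direct expansion gives

$$\langle\mathbf x_{ij},\mathbf v_{ij}\rangle=(f_i-f_j)s_{ij},\qquad\|\mathbf v_{ij}\|^2=(f_i-f_j)^2c_{ij}+\langle\mathbf x_{ij},f_i^2\mathbf a_i-f_j^2\mathbf a_j\rangle .$$

By (10), the last term contributes nothing to $Q$. Therefore

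$$Q(V_{\mathbf f})=\sum_{i<j}W_{ij}(f_i-f_j)^2\big(R_{ij}c_{ij}+2s_{ij}^2\big). \tag{12}$$

*Step 2: cancelling the weights.* Let $\mathbf f^1,\dots,\mathbf f^{n-1}$ be the coordinate functions of the points $\mathbf z_i$. Then $\sum_k(f_i^k-f_j^k)^2=\kappa_{ij}$, and (12) gives

$$\sum_kQ(V_{\mathbf f^k})=\frac12\sum_{i,j}m_im_jR_{ij}c_{ij}+\sum_{i,j}m_im_js_{ij}^2. \tag{13}$$

Let $\nu_1,\nu_2$ be the eigenvalues of $\sum_im_i\mathbf a_i\mathbf a_i^T$ on the plane. The second term on the right of (13) equals $2\nu_1\nu_2$. Since $\sum_im_i\mathbf a_i=0$, the first term equals

$$-\Big\|\sum_im_i\mathbf x_i\mathbf a_i^T\Big\|^2+\Big\|\sum_im_i\mathbf y_i\mathbf a_i^T\Big\|^2-\Big\|\sum_im_i\mathbf y_i'\mathbf a_i^T\Big\|^2,$$

with Frobenius norms. The middle norm is zero by the choice of the plane. The first squared norm is at least $\nu_1^2+\nu_2^2$. Hence

$$0\le\sum_kQ(V_{\mathbf f^k})\le-(\nu_1-\nu_2)^2 .$$

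It follows that $\nu_1=\nu_2$ and that $Q(V_{\mathbf f^k})=0$ for every $k$.

*Step 3: the equality case.* The null vectors of the positive semidefinite form $Q$ make up a subspace. By (12) it contains $V_{\mathbf 1}$. The vectors $\mathbf 1,\mathbf f^1,\dots,\mathbf f^{n-1}$ span $\Re^n$, so it contains every $V_{\mathbf f}$.

In particular, it contains the displacement that moves only $\mathbf x_i$, by $\Omega\mathbf a_i$. Pair this, in the bilinear form of $Q$, with the displacement that moves only $\mathbf x_j$, by $\mathbf a_i$, where $j\ne i$. Since $\langle\Omega\mathbf a_i,\mathbf a_i\rangle=0$, we get

$$s_{ij}\langle\mathbf a_{ij},\mathbf a_i\rangle=0.$$

Exchanging $i$ and $j$ and subtracting gives $s_{ij}\|\mathbf a_{ij}\|^2=0$. Thus $s_{ij}=0$ for all $i,j$, so $\nu_1\nu_2=0$. With Step 2 this gives $\nu_1=\nu_2=0$, and all $\mathbf a_i$ vanish.

*Step 4: global optimality.* The plane was arbitrary, so all $\mathbf x_i$ are orthogonal to $\ker C$. They therefore span at most $\ell$ dimensions. Take a unit vector $\mathbf w\in\ker C$ and put $\mathbf v_i=f_i\mathbf w$ in (11). This gives

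$$\sum_{i<j}W_{ij}R_{ij}(f_i-f_j)^2\ge0\quad\text{for all }\mathbf f .$$

Hence $\sum_{i<j}W_{ij}R_{ij}\|\mathbf x'_{ij}\|^2\ge0$ for every configuration $X'$ of any dimension. By (10) with $V=X$, the same sum vanishes at $X$. Convexity of the square now yields

$$S(X')\ge S(X)+2\sum_{i<j}W_{ij}R_{ij}\big(\|\mathbf x_{ij}'\|^2-\|\mathbf x_{ij}\|^2\big)\ge S(X).\qquad\blacksquare$$

Remarks:

(R1) For exact data and $\tau>0$, put $\kappa_{ij}=\delta_{ij}^2+\tau$ for $i\ne j$. For $\mathbf f\perp\mathbf 1$ we have $\mathbf f^T\kappa\mathbf f=-2\|\sum_if_i\mathbf y_i\|^2-\tau\|\mathbf f\|^2$, so the theorem applies to the weights $1/(\delta_{ij}^2+\tau)$. For distinct points it also applies to the weights $\delta_{ij}^{-\alpha}$ with $0<\alpha<2$, since $(\delta_{ij}^\alpha)$ is then of strictly negative type [16]. No bound on the ratio of the weights is needed.

(R2) For unit weights and exact data, [5] is sharper by one dimension. What Thm. 4.1 adds is the class of weights. Summing the second-order condition over a family of directions is a technique also used in [11], and Step 4 is the standard argument for rank-deficient second-order points [17]. The new ingredient is the choice of rotation speeds that cancels the weights in (13).

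## V. Conclusion

The raw stress and the S-stress are both convex in the distance matrix, but they respond differently when the dimension constraint is loosened. With complete exact data and unit weights, one extra dimension removes all spurious minima only for squared distances. For every other admissible transformation, spurious minima survive on open sets of data. For Kruskal's stress they capture SMACOF, and also SQREDM when its penalty is large and its box is wide.

Two extra dimensions suffice for a large class of weighted squared-distance criteria, including a regularized quadratic approximation of the raw stress. The cancellation in (13) depends on the residual being linear in the squared distances, so the proof does not extend to plain distances. It remains open whether $r=\ell+2$ suffices for Kruskal's stress, and whether $r=\ell+1$ suffices in Thm. 4.1.
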